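# A LIPSCHITZ MORSE LEMMA FOR STRONGLY REGULAR STATIONARY POINTS OF $C^{1,1}$-PROGRAMS WITH INDEX AND COINDEX AT LEAST FOUR

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $f$ be a function of $n$ variables whose gradient is bi-Lipschitzian near a critical point. Its Hessian need not exist at that point, but it has a constant index $k$ almost everywhere. We prove that, if $4\le k\le n-4$, then $f$ is a nondegenerate quadratic form in suitable bi-Lipschitzian coordinates. The distortion of these coordinates depends only on $n$ and on the bi-Lipschitz constant of the gradient. The same holds if $n\le3$ or $k\in\{0,n\}$. For the remaining indices we obtain the result only after adding squares of auxiliary variables. Under the same restrictions on the reduced problem, a program with $C^{1,1}$ data has a linear-quadratic normal form at each strongly regular Karush-Kuhn-Tucker point, even without strict complementarity.

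**Key words.** Programs with $C^{1,1}$-data, strong regularity, Morse lemma, bi-Lipschitzian coordinates, stationary index, h-cobordism

## 1. Introduction

For twice continuously differentiable functions, nonsingularity of the Hessian at a critical point has two basic consequences. The point responds to perturbations in a unique and Lipschitzian way, and the function is a quadratic form in suitable coordinates. The first statement has an exact counterpart for functions with a locally Lipschitzian gradient ($C^{1,1}$-functions). This paper deals with the second one.

We consider the program

$$(P)\qquad \min\{f_0(x)\mid f_i(x)=0,\ i\in I_1;\ \ f_j(x)\le0,\ j\in I_2\}$$

with finitely many $C^{1,1}$-functions on an open subset of $R^n$. Perturb it by subtracting $a^Tx$ from the objective function and replacing the right-hand sides by a vector $b$. A Karush-Kuhn-Tucker (KKT) point $(x^0,u^0)$ is *strongly regular* if, for small $(a,b)$, the perturbed program has exactly one KKT point in a fixed neighborhood of $(x^0,u^0)$, and this point is a Lipschitzian function of $(a,b)$. The gradients of the active constraints are then linearly independent, cf. [10].

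Klatte, Kummer and Walzebok [11] gave sufficient conditions for the strong stability, in Kojima's sense [12], of local minimizers of (P). Their tool is the set $\Delta F(x^0;h)$ of all limits of $(F(x+\lambda h)-F(x))/\lambda$ as $x\to x^0$ and $\lambda\downarrow0$. By Kummer's inverse function theorem [14], a critical point $x^0$ of a $C^{1,1}$-function $f$ is strongly regular if and only if

$$0\notin\Delta(Df)(x^0;h)\qquad\text{for all }h\ne0. \tag{1.1}$$

Equivalently, for some $\kappa\ge1$ and all $x,x'$ near $x^0$,

$$\kappa^{-1}\|x-x'\|\le\|Df(x)-Df(x')\|\le\kappa\|x-x'\|. \tag{1.2}$$

We ask whether this condition alone determines the local form of $f$.

For smooth programs, normal forms are the basis of the critical point theory of Jongen, Jonker and Twilt [8]. Kuiper [13] treated the Morse lemma under low differentiability. Ioffe and Schwartzman [7] obtained Lipschitzian coordinates for $C^{1,1}$-functions whose gradient is a small Lipschitzian perturbation of a nonsingular linear map. These methods compare $f$ with one fixed quadratic form, and (1.2) does not supply such a form: even the zero matrix may belong to Clarke's generalized Hessian (§4.1).

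The closest result we know under (1.2) is due to Guerra and Tione [4]. In proving a conjecture of Šverák, they showed that $D^2f$ has almost everywhere the same number $k$ of negative eigenvalues, and that the critical groups of $f$ are those of

$$Q(w)=Q_k(w):=\|w_+\|^2-\|w_-\|^2,\qquad w=(w_-,w_+)\in R^k\times R^{n-k}.$$

We call $k$ the *index* of $f$. Our main result passes from these homology groups to the function itself. Provided that

$$4\le k\le n-4,\qquad\text{or}\qquad n\le3,\qquad\text{or}\qquad k\in\{0,n\}, \tag{1.3}$$

we construct a bi-Lipschitzian map $\Phi$ with $f\circ\Phi=f(x^0)+Q_k$. We do not settle the other pairs $(n,k)$.

The proof borrows several ideas. We count critical points of a distance function as Andreotti and Frankel [1] did. The use of h-cobordisms and concordances for isolated critical points goes back to Lê and Ramanujam [15] and King [9]. Uniform constants come from a reduction to finitely many configurations, a device used by Tukia and Väisälä [21].

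The paper has three further sections. Section 2 shows that functions satisfying (1.2) on all of $R^n$ have the standard form, after smoothing, outside any ball around the critical point. Section 3 joins the resulting charts over all scales and contains the main results, Theorems 3.3 and 3.5. Section 4 discusses the hypotheses.

We write $B(r)$ for the open Euclidean ball of radius $r$ around $0$. "Smooth" means $C^\infty$, and "PL" means piecewise linear. Simply connected spaces are understood to be connected. A *sign matrix* is a diagonal matrix with entries $\pm1$. Constants denoted by $c$ and $C$ are positive and may change from line to line.

## 2. Level sets of functions with a bi-Lipschitzian gradient

Fix $n$, $k$ and $\kappa$. For $0<R\le\infty$, let $\mathcal F(R)$ be the set of functions on $B(R)$ which satisfy (1.2) there, have index $k$, and fulfil $f(0)=0$, $Df(0)=0$. Call $x$ a *good point* of $f$ if $Df$ is differentiable at $x$ and $D^2f(x)$ has index $k$. The Jacobian determinant of a bi-Lipschitzian map on a ball has almost everywhere one sign and is bounded away from zero. Hence [4, Th. 1.1] applies, and almost every point is good.

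In this section and the next we use the following facts from topology.

**(T1)** A compact, simply connected, smooth h-cobordism of dimension at least 6 is diffeomorphic to a product (Smale; see [16]).

**(T2)** Let $W$ be a noncompact smooth manifold of dimension at least 6 with compact boundary. Suppose that $W$ is simply connected and simply connected at infinity, and that the inclusion $\partial W\subset W$ is a homotopy equivalence. Then $W$ is diffeomorphic to $\partial W\times[0,\infty)$ (Siebenmann [20]).

**(T3)** Let $m\ge2$. Homotopic PL embeddings of $S^m$ into the interior of a simply connected PL manifold of dimension at least $2m+1$ are ambient isotopic, keeping the boundary fixed (Zeeman; see [6]).

**(T4)** Let $N$ be a compact, simply connected PL manifold of dimension at least 6. Every PL homeomorphism of $N\times[0,1]$ which is the identity on $(N\times\{0\})\cup(\partial N\times[0,1])$ is PL isotopic to the identity through such homeomorphisms. This is the PL form of Cerf's theorem [2]; see [18], [5].

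**(T5)** A diffeomorphism between smoothly triangulated compact manifolds is joined to a PL homeomorphism by a nondegenerate piecewise smooth isotopy. Such an isotopy given on the boundary can be extended (Whitehead; see [17]).

**Lemma 2.1:** If $f^i\in\mathcal F(R_i)$ and $R_i\to\infty$, then a subsequence converges in $C^1_{loc}$ to an element of $\mathcal F(\infty)$.

**Proof:** The Arzelà-Ascoli theorem gives a limit $g$ satisfying (1.2) on $R^n$, with some index $k'$. Bi-Lipschitzian maps preserve null sets. We can therefore choose $p$ such that the unique critical points of $g(x)-p^Tx$ and, for large $i$, of $f^i(x)-p^Tx$ are good points. Their critical groups are nonzero exactly in the degrees $k'$ and $k$, respectively. Critical groups of a unique critical point persist under $C^1$-small perturbations [4, §4]. Thus $k'=k$. //

We shall twice use the following smoothing. Suppose that the gradient of a $C^1$-function is differentiable at a critical point $a$, with nonsingular derivative. The second-order Taylor remainder then has gradient $o(\|x-a\|)$. Cutting it off in a small ball makes the function quadratic near $a$ and creates no critical point. Away from the critical points, a fine $C^1$-approximation makes the function smooth, again without creating critical points.

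**Lemma 2.2:** There is $\delta=\delta(\kappa)\in(0,\frac1{8\kappa}]$ with the following property. Let $f\in\mathcal F(R)$, and let $h\in C^1(B(R))$ satisfy

$$h(0)=0,\qquad \|Dh(x)-Df(x)\|\le\delta\|x\|. \tag{2.1}$$

Then there is $\eta:B(R/2)\to B(R)$ with $\eta(0)=0$, $\operatorname{Lip}(\eta-\mathrm{id})\le\frac12$ and $h\circ\eta=f$.

**Proof:** For $x\ne0$ and $|\tau|\le\frac1{4\kappa}$, put $y=x+\tau Df(x)$ and $G(x,\tau)=h(y)-f(x)$. By (1.2) and (2.1),

$$\|Dh(y)-Df(x)\|\le(2\kappa\delta+\kappa|\tau|)\,\|Df(x)\|\le\tfrac12\|Df(x)\|.$$

Hence $\partial_\tau G\ge\|x\|^2/(2\kappa^2)$. Also $|G(x,0)|\le\delta\|x\|^2/2$. For small $\delta$, the function $G(x,\cdot)$ therefore has a unique zero $\tau(x)$, and $|\tau(x)|\le\kappa^2\delta$.

Near this zero, $D_xG=(I+\tau D^2f(x))Dh(y)-Df(x)$ has norm at most $C\delta\|x\|$ almost everywhere. So $\tau$ has local Lipschitz constant at most $C\delta/\|x\|$, and $\tau(x)Df(x)$ has Lipschitz constant at most $C\delta$. Put $\eta(x)=x+\tau(x)Df(x)$ and decrease $\delta$. //

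For $R=\infty$, the map $\eta$ is a homeomorphism of $R^n$. The next lemma is the source of the number 4 in (1.3).

**Lemma 2.3:** Let $4\le k\le n-4$ and $g\in\mathcal F(\infty)$. For almost every $\gamma>0$, the level set $N=\{g=\gamma\}$ has the following property: if it is simply connected, then it is simply connected at infinity.

**Proof:** By the coarea formula, for almost every $\gamma$ almost every point of the $C^{1,1}$-hypersurface $N$ is good. Apply the area formula to the locally Lipschitzian map

$$\pi:N\times R\to R^n,\qquad \pi(x,t)=x-t\,Dg(x).$$

We find $p\notin N$ such that, at every $(x,t)\in\pi^{-1}(p)$, the point $x$ is good and $D\pi(x,t)$ is nonsingular.

The critical points of the proper function $\rho(x)=\frac12\|x-p\|^2$ on $N$ are the points with $x-p=t\,Dg(x)$ for some $t$. At such a point, write $N$ as a graph over its tangent space $T$. In this chart the gradient of $\rho$ is differentiable at $x$, and its derivative is the form

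$$(I-t\,D^2g(x))|_T .$$

This form is nondegenerate because $D\pi(x,t)$ is nonsingular. If $t>0$, it is positive definite on the intersection of $T$ with the negative eigenspace of $D^2g(x)$, which has dimension at least $k-1$. If $t<0$, the positive eigenspace gives dimension at least $n-k-1$. In both cases there are at least three positive eigenvalues.

The critical points are isolated. Give $N$ a compatible smooth structure containing the above charts, and smooth $\rho$ as described. For a regular value $r$, Morse theory for $-\rho$ shows that $N$ arises, up to homotopy, from $\{\rho\ge r\}$ by attaching finitely many cells of dimension at least 3. Such cells change neither $\pi_0$ nor $\pi_1$. So, if $N$ is simply connected, all the sets $\{\rho\ge r\}$ are simply connected. //

**Proposition 2.4:** Assume (1.3) and $0<k<n$. Let $g\in\mathcal F(\infty)$. Let $h$ be smooth on $R^n\setminus\{0\}$ and satisfy (2.1) with $g$ in place of $f$. Then for each $\varepsilon>0$ there is a diffeomorphism $\Psi$ of $R^n$ such that $\|\Psi(0)\|<\varepsilon$ and

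$$h(\Psi(w))=Q(w)\qquad\text{whenever }\|\Psi(w)\|\ge\varepsilon .$$

**Proof:** First we move the critical point. Let $a$ be a good point of $g$, and put
$$g_a(x)=g(x)-g(a)-Dg(a)^T(x-a).$$
Take a smooth function $\chi$ with values in $[0,1]$ which equals 1 on $B(\varepsilon/2)$, has support in $B(\varepsilon)$, and satisfies $\|D\chi\|\le4/\varepsilon$.

For $\varepsilon/2\le\|x\|\le\varepsilon$, the gradient of $\chi g_a+(1-\chi)h$ differs from $Dg(x)$ by at most $3\delta\|x\|+o(1)$ as $a\to0$. For small $a$, the only critical point of this function is therefore $a$. After smoothing inside $B(\varepsilon)$, we obtain a smooth function $\tilde h$ which equals $h$ outside $B(\varepsilon)$. Its only critical point $a$ is nondegenerate, with index $k$ and value $0$.

Let $\mu$ be a smooth Morse chart, so that $\mu(0)=a$ and $\tilde h\circ\mu=Q$ near $0$. Choose a Riemannian metric which makes $\mu$ an isometry near $0$ and is Euclidean outside a compact set. Parametrize the gradient lines by the value of $\tilde h$. Their speed is bounded away from $a$, so each line can be continued in either direction until it reaches $a$ or has passed all levels.

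This flow deforms $R^n$ onto $Z=\{\tilde h=0\}$, so $Z$ is contractible. Let $W=Z\setminus\mu(B(r))$ with $r$ small. Then $\partial W\cong S^{k-1}\times S^{n-k-1}$, and excision gives $H_*(W,\partial W)=0$. We claim that

$$W\cong\partial W\times[0,\infty). \tag{2.2}$$

For $n\le3$, this follows from the classification of curves and surfaces.

Let $4\le k\le n-4$. Take $\gamma$ as in Lemma 2.3 and larger than the suprema of $h$ and $\tilde h$ on $B(\varepsilon)$. By Lemma 2.2, the set
$$N'=\{\tilde h=\gamma\}=\{h=\gamma\}$$
is homeomorphic to $\{g=\gamma\}$. Up to homotopy, $R^n$ arises from $\{\tilde h\ge\gamma\}\simeq N'$ by attaching one cell of dimension $n-k\ge4$. So $N'$ is simply connected. By Lemma 2.3, it is also simply connected at infinity.

The flow identifies $Z\setminus\{a\}$ with the complement in $N'$ of a smooth sphere of codimension $k\ge4$. Hence $W$ is simply connected and simply connected at infinity. Since $\partial W$ is simply connected and $H_*(W,\partial W)=0$, its inclusion into $W$ is a homotopy equivalence. Now (T2) gives (2.2).

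By (2.2), there is a diffeomorphism $\Psi_0:\{Q=0\}\setminus\{0\}\to Z\setminus\{a\}$ which agrees with $\mu$ near $0$. If $w_-\ne0$ and $w_+\ne0$, define $\Psi(w)$ by following the gradient line of $Q$ to level $0$, applying $\Psi_0$, and following the gradient line of $\tilde h$ to level $Q(w)$. This map agrees with $\mu$ near $0$.

Points on or near the subspaces $w_-=0$ and $w_+=0$ flow into a small neighborhood of $0$. For them, the same rule with $\mu$ in place of $\Psi_0$ extends $\Psi$ smoothly. Reversing the construction gives a smooth inverse. Thus $\Psi$ is a diffeomorphism with $\tilde h\circ\Psi=Q$ and $\Psi(0)=a$. //

## 3. The Morse lemma and the normal form of a program

Proposition 2.4 gives no bound on the distortion of $\Psi$, and it omits the critical point. We shall use it at every scale, keep only a thin piece of each chart, and fill the gaps between consecutive pieces. In Lemmas 3.1 and 3.2 we assume (1.3) and $0<k<n$.

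Put

$$K=\{w\mid |Q(w)|\le1,\ \|w_-\|\,\|w_+\|\le1\}.$$

This is a compact star-shaped neighborhood of $0$ with a Lipschitzian gauge function. Its boundary consists of three parts:

- the *bottom* $A_-=K\cap\{Q=-1\}\cong S^{k-1}\times D^{n-k}$,
- the *top* $A_+=K\cap\{Q=1\}\cong D^k\times S^{n-k-1}$,
- the *side* $M\times[-1,1]$, where $M=S^{k-1}\times S^{n-k-1}$.

On the side, the second coordinate is $Q$, and the intervals are gradient lines of $Q$. Call a homeomorphism of $\partial K$ *straight* if it preserves $A_-$ and $A_+$ and has the form $\theta_M\times\mathrm{id}$ on the side. Straight homeomorphisms preserve $Q$.

**Lemma 3.1:** Let $\theta$ be a straight homeomorphism which is a diffeomorphism on $A_-$ and on $A_+$. Then there are a sign matrix $J$ and straight homeomorphisms $\theta_s$, $0\le s\le1$, such that $\theta_0=\mathrm{id}$, $\theta_1=\theta J$, and $(s,\omega)\mapsto(s,\theta_s(\omega))$ is bi-Lipschitzian.

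**Proof:** Collapse the intervals of the side. This gives the standard decomposition $S=A_-\cup_MA_+$ of the sphere $S=S^{n-1}$. It suffices to find a bi-Lipschitzian isotopy of $S$ which preserves both parts, since the side can then be reinserted. By symmetry, let $k\le n-k$.

Composing with reflections in the first and last coordinate, we may assume that $\theta$ preserves the orientation of $S$ and acts trivially on the reduced group $\tilde H_{k-1}(A_-)$.

For $n=2$, the map $\theta$ now preserves each of four arcs with its orientation, and we interpolate linearly. For $n=3$, it preserves two discs and the annulus between them. After straightening it on the discs, only a power of the Dehn twist of the annulus remains, up to smooth isotopy. This is removed by rotating one disc.

Let $k\ge4$. Triangulate $S$ smoothly so that $A_-$ is a regular neighborhood of its unknotted core sphere $\Sigma=S^{k-1}$. By (T5), applied to $M$ and then to $A_\pm$, we may assume that $\theta$ is PL. The map $\theta|_\Sigma$ is homotopic in $A_-$ to the inclusion, and $n-1\ge2(k-1)+1$. By (T3), we may also assume that $\theta|_\Sigma=\mathrm{id}$.

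Extend $\theta$ conically to the ball bounded by $S$. The extension preserves the cone over $\Sigma$ and both orientations. By the disc theorem for pairs [19, Ch. 4], we can make it the identity on a small concentric ball, keeping its boundary values and preserving that cone. Removing the small ball gives a PL homeomorphism $\Theta$ of $S\times[0,1]$ which preserves $\Sigma\times[0,1]$, is the identity at $0$, and is $\theta$ at $1$.

Both $A_-\times[0,1]$ and its image under $\Theta$ are regular neighborhoods of $\Sigma\times[0,1]$, and they meet the boundary in the same set. By uniqueness of regular neighborhoods relative to the boundary [19, Ch. 4], we may assume that $\Theta$ preserves $A_\pm\times[0,1]$.

Apply (T4) to $M$, which is simply connected and has dimension $n-2\ge6$. Extend the resulting isotopy over a bicollar of $M\times[0,1]$. This makes $\Theta$ the identity on $M\times[0,1]$. Then apply (T4) to $A_-$ and to $A_+$. Restriction of these isotopies to $S\times\{1\}$ joins $\theta$ to the identity and preserves $A_\pm$.

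We have used finitely many PL or nondegenerate piecewise smooth isotopies of compact manifolds. Their concatenation is bi-Lipschitzian. //

A *frame of radius $r$* for a function $h$ is a smooth embedding $e$ of a neighborhood of $r\,\partial K$ into $R^n\setminus\{0\}$ such that $h\circ e=Q$, the hypersurface $e(r\,\partial K)$ encloses the origin, and $e$ takes the inner side to the inner side.

**Lemma 3.2:** Let $h$ be as in Proposition 2.4. Let $e$ and $e'$ be frames for $h$ of radii $r>r'$, with $e'(r'\partial K)$ strictly inside $e(r\,\partial K)$, and let $\Omega$ be the closed region between these hypersurfaces. Then there are a sign matrix $J$ and a bi-Lipschitzian homeomorphism $G:rK\setminus\operatorname{int}(r'K)\to\Omega$ such that

$$h\circ G=Q,\qquad G=e'\ \text{ on }r'\partial K,\qquad G=e\circ J\ \text{ on }r\,\partial K.$$

**Proof:** First we show that $W=\Omega\cap\{h=0\}$ is a product. Take $\Psi$ from Proposition 2.4, with $B(\varepsilon)$ strictly inside the inner hypersurface. Then $\Psi^{-1}(W)$ is the region in $\{Q=0\}\setminus\{0\}\cong M\times R$ between two disjoint copies of $M$. Each copy separates the vertex of the cone from infinity.

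For $n\le3$, each copy has exactly one component in each component of $M\times R$. So $W$ consists of four arcs or of two annuli.

For $4\le k\le n-4$, each copy projects to $M$ with degree $\pm1$. The projection is thus onto in homology, and hence bijective, because the groups are isomorphic and finitely generated. By the Mayer-Vietoris sequence, the inclusion of a copy into either of its sides is a homology equivalence. By excision, the same holds for its inclusion into $\Psi^{-1}(W)$. By van Kampen's theorem, $\pi_1(W)$ is a free factor of the trivial group $\pi_1(M\times R)$. So $W$ is a simply connected h-cobordism, and (T1) applies.

In both cases there is a diffeomorphism $G$ from the zero set of $Q$ in $rK\setminus\operatorname{int}(r'K)$ onto $W$ which agrees with $e'$ near the inner boundary.

Next we extend $G$ along trajectories. Put $V_Q=DQ/\|DQ\|^2$. By a partition of unity, choose a smooth vector field $V$ near $\Omega$ with $Dh^TV=1$ which equals $e_*V_Q$ and $e'_*V_Q$ near the respective boundaries. The two sides consist of trajectories of $V$.

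Consider a point of $\Omega$ with $h>0$. Its trajectory, followed downward, reaches $W$ or the inner top. Followed upward, it reaches the outer top at level $r^2$. The corresponding statements hold for $h<0$, and for $V_Q$ on $rK\setminus\operatorname{int}(r'K)$.

Put $G=e'$ on the inner top and bottom, and extend $G$ along trajectories, preserving levels. The result is bijective. It agrees with $e'$ near the whole inner boundary, so the definitions fit together smoothly. Thus $G$ is a diffeomorphism up to the boundary, and it is bi-Lipschitzian.

The map $\theta(\omega)=r^{-1}G^{-1}(e(r\omega))$ is straight and is a diffeomorphism on $A_\pm$. Take $J$ and $\theta_s$ from Lemma 3.1, and replace $G$ by

$$t\omega\mapsto G\big(t\,\theta_{s(t)}(\omega)\big),\qquad s(t)=\frac{t-r'}{r-r'},\quad r'\le t\le r,\quad \omega\in\partial K.$$

This map has all the required properties. //

**Theorem 3.3:** Assume (1.3). There are $\Lambda\ge1$ and $\vartheta>0$, depending only on $n$ and $\kappa$, such that for every $f\in\mathcal F(R)$ there is a $\Lambda$-bi-Lipschitzian map $\Phi:B(\vartheta R)\to B(R)$ with

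$$\Phi(0)=0,\qquad f\circ\Phi=Q_k .$$

Its image is a neighborhood of $0$. For $R=\infty$, it is a homeomorphism of $R^n$.

**Proof:** By scaling, a finite $R$ reduces to $R=1$. The case $R=\infty$ then follows from the Arzelà-Ascoli theorem, and the statements on the image follow from invariance of domain.

If $k=0$, then $f$ is strongly convex. In polar coordinates, the derivative of $x\mapsto\sqrt{f(x)}\,x/\|x\|$ is block triangular, and it and its inverse are bounded in terms of $\kappa$. This map is injective, and we take its inverse as $\Phi$. For $k=n$, use $-f$. From now on let $0<k<n$.

*Step 1: reduction to finitely many pieces.* Take a smooth $\chi\ge0$ supported in $\{\frac12<\|x\|<2\}$ with $\sum_{j\in\mathbb Z}\chi(2^jx)=1$ for $x\ne0$. The restrictions of $\mathcal F(4)$ to the closure of $B(2)$ form a precompact set in $C^1$. Given $\delta'>0$, choose a finite set $\mathcal P$ of polynomials which approximates each of them within $\delta'$.

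Say that a sequence $P=(P_j)$ in $\mathcal P$ *describes* $f\in\mathcal F(R)$ if

$$\|P_j-4^jf(2^{-j}\,\cdot)\|_{C^1(B(2))}\le\delta'\qquad\text{whenever }2^jR\ge4 .$$

Put $h_P(0)=0$ and

$$h_P(x)=\sum_j\chi(2^jx)\,4^{-j}P_j(2^jx).$$

Fix $\delta'$ so small that $h_P$ satisfies (2.1), on $B(\frac14)$ if $R=1$ and on $R^n$ if $R=\infty$. On the annulus $2^{-m}<\|x\|<2^m$, the function $h_P$ depends only on the block $(P_{-m},\dots,P_m)$.

Let $\mathcal W\subset\mathcal P^{\mathbb Z}$ be the set of sequences describing some element of $\mathcal F(\infty)$. It is invariant under shifts, and it is compact by Lemma 2.1. That lemma also yields the following statement.

(∗) For each $l$ there is $j(l)$ such that, whenever $P$ describes an element of $\mathcal F(1)$ and $j\ge j(l)$, the block $(P_{j-l},\dots,P_{j+l})$ occurs in an element of $\mathcal W$.

Indeed, suppose there were counterexamples with $j\to\infty$. Rescale the functions, shift the sequences, and pass to a limit of both. The limit sequence belongs to $\mathcal W$. Since $\mathcal P$ is finite, its central block is one of the excluded blocks, a contradiction.

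*Step 2: frames at all scales.* For $P\in\mathcal W$, Proposition 2.4 gives a frame for $h_P$, namely $\Psi$ near $r\,\partial K$ for large $r$. It remains a frame for every sequence having the same sufficiently long central block. By compactness of $\mathcal W$, finitely many frames suffice. Choose $m$ so that their images lie in $2^{-m}<\|x\|<2^m$ and their radii lie in $(2^{-m},2^m)$. To each block of length $2m+1$ occurring in $\mathcal W$, assign one of these frames which is valid for it.

Now let $P$ describe $f\in\mathcal F(1)$. Put $j_0=j(3m+1)$, enlarged if necessary so that $j_0\ge m+2$, and $j_i=j_0+(2m+1)i$. The block centered at $j_i$ gives, after rescaling by $2^{-j_i}$, a frame $e_i$ for $h_P$ of some radius $r_i$. The radii decrease to $0$. The hypersurfaces $e_i(r_i\partial K)$ lie in disjoint annuli and shrink to the origin.

*Step 3: gluing.* Up to scaling, the frames $e_i,e_{i+1}$ and the function $h_P$ between them are determined by the block of $P$ from $j_i-m$ to $j_{i+1}+m$. By (∗), this block occurs in $\mathcal W$, so Lemma 3.2 applies. Apply it once for each of the finitely many possible blocks, and rescale. We obtain sign matrices $J_i$ and maps $G_i$ on $r_iK\setminus\operatorname{int}(r_{i+1}K)$ whose bi-Lipschitz constants have a bound independent of $i$ and $f$.

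Define

$$\Phi_0=G_i\circ J_iJ_{i-1}\cdots J_0\quad\text{on }r_iK\setminus\operatorname{int}(r_{i+1}K),\qquad\Phi_0(0)=0 .$$

On $r_i\partial K$, $i\ge1$, both definitions give $e_i\circ J_{i-1}\cdots J_0$. So $\Phi_0$ is a homeomorphism of $r_0K$ onto the region enclosed by $e_0(r_0\partial K)$, and $h_P\circ\Phi_0=Q$. Both $\Phi_0$ and its inverse have uniformly bounded local Lipschitz constants off the origin. They are therefore Lipschitzian on balls around $0$, with radii and constants independent of $f$.

Finally take $\eta$ from Lemma 2.2, with $h_P\circ\eta=f$, and put $\Phi=\eta^{-1}\circ\Phi_0$ on a smaller ball. //

Because the constants are uniform, we obtain a characterization of (1.1) which holds for every index.

**Corollary 3.4:** Let $f$ be a $C^{1,1}$-function near $x^0\in R^n$. For $a$ near $x^0$ and $s,t\in R^4$, put

$$F_a(x,s,t)=f(a+x)-f(a)-Df(a)^Tx+\|s\|^2-\|t\|^2 .$$

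Then (1.1) holds if and only if there are $k$, $\Lambda$ and $r>0$ such that, for every $a$ near $x^0$, some $\Lambda$-bi-Lipschitzian map $\Phi_a$ on $B(r)\subset R^{n+8}$ satisfies $\Phi_a(0)=0$ and $F_a\circ\Phi_a=Q_{k+4}$.

**Proof:** Under (1.1), the functions $F_a$ satisfy (1.2) on a common ball with a common constant. Their index and coindex are at least 4, so Theorem 3.3 applies.

Conversely, the image of $\Phi_a$ contains $B(r/\Lambda)$. At $\xi=\Phi_a(w)$ we have $\Lambda\|DF_a(\xi)\|\ge2\|w\|\ge2\|\xi\|/\Lambda$. With $s=t=0$, this gives $\|Df(a+x)-Df(a)\|\ge2\Lambda^{-2}\|x\|$, and (1.2) follows. //

We return to (P). For a KKT point $(x^0,u^0)$, let $I_+$ and $I_0$ be the sets of active inequalities with positive and with zero multiplier, respectively. Put $d=n-|I_1|-|I_+|-|I_0|$.

**Theorem 3.5:** Let $(x^0,u^0)$ be a strongly regular KKT point of (P).

1. In suitable $C^{1,1}$-coordinates, the restriction of $f_0$ to the $d$-dimensional manifold on which all active constraints vanish satisfies (1.2). Let $k$ be its index.
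2. If $(d,k)$ satisfies (1.3) in place of $(n,k)$, then there are bi-Lipschitzian coordinates $(w,z,y)\in R^d\times R^{I_+\cup I_0}\times R^{I_1}$ centered at $x^0$ in which the feasible set is locally $\{y=0,\ z\ge0\}$ and, on this set,

$$f_0=f_0(x^0)+Q_k(w)+\sum_{j\in I_+}z_j+\sum_{j\in I_0}z_j^2 .$$

**Proof:** Discard the inactive constraints. Complete $y_i=f_i(x)$ and $z_j=-f_j(x)$ by affine functions $w$ to a $C^{1,1}$-chart centered at $x^0$. Write $\xi=(w,z)$, and let $\varphi(\xi)$ be the restriction of $f_0-f_0(x^0)$ to $y=0$. Then $D_w\varphi(0)=0$ and $\partial_{z_j}\varphi(0)=u_j^0$.

Suppose that $\xi$ and $\xi'$ are stationary for $\varphi(\xi)-a^T\xi$ and $\varphi(\xi)-a'^T\xi$, respectively, under the same constraints $z\ge\beta$. If all these vectors are small, then

$$\|\xi-\xi'\|\le C\|a-a'\|. \tag{3.1}$$

Indeed, the corresponding points $x,x'$ are stationary for (P) with equal right-hand sides and with the linear perturbations $D\xi(x)^Ta$ and $D\xi(x')^Ta'$. Their multipliers are near $u^0$. Strong regularity gives $\|x-x'\|\le C\|a-a'\|+C\|a\|\,\|x-x'\|$, and the last term can be absorbed.

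First we split off the variables in $I_+$. Integration along the segment to $z_{I_+}=0$ gives

$$\varphi(\xi)=\varphi|_{z_{I_+}=0}+\sum_{j\in I_+}z_j\,c_j(\xi),$$

with Lipschitzian functions $c_j$ satisfying $c_j(0)=u_j^0>0$. Replacing $z_j$ by $z_jc_j(\xi)$ is a local bi-Lipschitzian change of coordinates which preserves signs. It remains to treat $\varphi|_{z_{I_+}=0}$, which we again call $\varphi(w,z)$, now with $z\in R^{I_0}$. Estimate (3.1) still holds: take $a_j=a_j'=\beta_j=0$ for $j\in I_+$.

Apply (3.1) to two points $(w,z)$ and $(w',z)$ with $\beta=z$. For the $z$-parts of both $a$ and $a'$, take the componentwise minimum of the two $z$-gradients. This yields

$$\|w-w'\|\le C\|D_w\varphi(w,z)-D_w\varphi(w',z)\|, \tag{3.2}$$

which proves assertion 1.

By (3.2) and invariance of domain, the equation $D_w\varphi(w,z)=0$ has a locally unique Lipschitzian solution $w(z)$, with $w(0)=0$. The function $v(z)=\varphi(w(z),z)$ has the Lipschitzian gradient $Dv(z)=D_z\varphi(w(z),z)$.

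We show that $v$ is strongly convex. Given $z$ and $z'$, let $\beta$ be their componentwise minimum. If $(z_j-z_j')(\partial_jv(z)-\partial_jv(z'))>0$, put $a_j=\partial_jv(z)$ and $a_j'=\partial_jv(z')$. Otherwise let both $a_j$ and $a_j'$ be the smaller of these two numbers. With zero $w$-parts, these choices make $(w(z),z)$ and $(w(z'),z')$ stationary.

Suppose that $Dv$ is differentiable at $z$, and take $z'=z+th$, $t\downarrow0$, where $h$ is a unit eigenvector of $D^2v(z)$ with eigenvalue $\lambda$. Then (3.1) gives $t\le Ct\max\{\lambda,0\}+o(t)$. So $\lambda\ge1/C$, and $v$ is strongly convex. Since $Dv(0)=0$,

$$z^TDv(z)\ge c\|z\|^2. \tag{3.3}$$

Now we use Moser's path method. For $0\le t\le1$, put

$$\varphi_t(w,z)=\varphi(w,tz)+(1-t^2)\|z\|^2,\qquad V_t=(D_w\varphi(w,tz),\ \varepsilon z).$$

With $\sigma=\|w-w(tz)\|$, estimates (3.2) and (3.3) give

$$D\varphi_t^TV_t\ge c\sigma^2+\varepsilon\,(c\|z\|^2-C\sigma\|z\|).$$

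For a small fixed $\varepsilon>0$, the right-hand side is at least a positive multiple of $\|\xi\|^2$. Both $D\varphi_t^TV_t$ and $\partial_t\varphi_t$ are sums of products of two Lipschitzian functions vanishing at $0$. Hence

$$Y_t=-\frac{\partial_t\varphi_t}{D\varphi_t^TV_t}\,V_t,\qquad Y_t(0)=0,$$

is Lipschitzian in $\xi$, uniformly in $t$. Its flow $\Gamma_t$ is bi-Lipschitzian near $0$, preserves the signs of the $z_j$, and satisfies $\varphi_t\circ\Gamma_t=\varphi_0$. Thus

$$\varphi(\Gamma_1(w,z))=\varphi(w,0)+\|z\|^2 .$$

Theorem 3.3, applied to $\varphi(\cdot,0)$, proves assertion 2. //

## 4. A discussion of the hypotheses

**4.1.** Condition (1.1) does not make $f$ close to a fixed quadratic form. In polar coordinates $(r,\alpha)$ of the plane, consider

$$f=r^2\cos(2\alpha-\varepsilon\log r),\qquad f(0)=0.$$

Off the origin, its Hessian is within $O(\varepsilon)$ of twice a reflection matrix. For small $\varepsilon>0$, the gradient is therefore a covering of the punctured plane with winding number $-1$, and it is bi-Lipschitzian.

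The symmetries of $f$ show that, together with any Hessian $H$, both $H$ and $-H$ occur arbitrarily near $0$. So Clarke's generalized Hessian [3] contains the zero matrix. A sum of four copies in separate variables gives such an example with $n=8$ and $k=4$.

**4.2.** The coordinates cannot in general be directionally differentiable. If $\Phi$ had directional derivatives at $0$, they would form a bi-Lipschitzian homeomorphism of $R^n$. Then $t^{-2}f(tx)$ would converge for every $x$ as $t\downarrow0$, which fails in §4.1.

**4.3.** Theorem 2.5 of [11] passes from iterated local minimization to a local minimizer of the full problem. Under its hypotheses, Theorem 3.5 gives a decomposition in the opposite direction which also covers saddle points. In the new coordinates, $x^0$ is found by a convex minimization over $(w_+,z)$, followed by a strongly concave maximization over $w_-$.

**4.4.** Condition (1.3) leaves out exactly the pairs with $n\ge4$ and $\min\{k,n-k\}\in\{1,2,3\}$. For these we have neither a proof nor a counterexample. The count in Lemma 2.3 then permits cells of dimension at most 2, so it no longer controls the fundamental group of a level set at infinity.

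Theorems 3.3 and 3.5 do apply to these cases after squares of new free variables are added to the objective function. One needs $\max\{0,4-k\}$ negative squares and $\max\{0,4-(n-k)\}$ positive squares, with $d$ in place of $n$ for programs.
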